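# HOW FAR CAN STATE-DEPENDENT (s, S) POLICIES BE SIMPLIFIED? SHARP BOUNDS FOR MARKOVIAN DEMAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Markovian demand, an optimal (s, S) policy may use different critical numbers in every demand state. We ask what is lost by using fewer, in the backlog model with state-independent costs, immediate delivery, and the long-run average criterion. The answers depend on the largest odds ratio R between the demand distributions of two states. For general demands and convex surplus costs, the worst-case ratio of the cost of the best single (s, S) pair to the optimal cost is (1/2 + o(1))√R. Any fixed number of pairs leaves a ratio of order √R. If the state affects only the probability that a demand occurs, the worst-case ratio for one pair is exactly (1 + √R)/2. For unit demands and linear surplus costs, we count the distinct order-up-to levels that a possibly history-dependent policy needs in order to come within a fixed factor r of optimal. The worst-case number is Θ(log R) for r ≥ 2, but Θ(√R) for 1 < r < 2.

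---

Sethi and Cheng (1997) proved that (s, S) policies remain optimal when the demand distribution is driven by a Markov chain, provided that s and S may depend on the state of the chain. Karlin and Fabens (1959) had earlier studied such a model with one pair of critical numbers for all states. The optimality theorem does not say how much is gained by removing this restriction. Nor does it say whether a short list of critical numbers would do nearly as well as one pair per state.

We answer both questions in terms of a number R ≥ 1, the *spread*, which measures how much the demand distributions differ. Our upper bounds do not depend on the number of states or on the speed of the chain, and each is accompanied by examples showing that it is tight in the sense stated.

First, for arbitrary demand distributions and convex surplus costs, the best single pair costs at most (1 + √R)/2 + 18R^{3/7} times the optimum, and the first term cannot be reduced.

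Second, suppose that a demand occurs with probability λ_i in state i and that its size has the same law in all states. The largest fraction of cost that state dependence can save is then exactly

$$\frac{E|\lambda-\bar\lambda|}{2\bar\lambda(1-\bar\lambda)},$$

where the expectation and the mean λ̄ refer to the stationary distribution of the state.

Third, for unit demands and linear surplus costs there is a barrier at the factor two. About ½ log₂R order-up-to levels always suffice for a history-dependent policy to cost at most twice the optimum. Any fixed smaller factor can require order √R levels, which is exponentially more. This happens even for cyclic demand with only two distinct demand distributions.

Section 1 discusses earlier work, Section 2 sets up the model, and Section 3 collects preliminary inequalities. The three results are proved in Sections 4, 5, and 6. Section 7 lists what remains open.

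## 1. EARLIER WORK AND ITS RELATION TO THE PRESENT RESULTS

The optimality of (s, S) policies for independent demands goes back to Scarf (1960) and Iglehart (1963). State-dependent (s, S) policies were shown to be optimal by Song and Zipkin (1993) for Markov-modulated Poisson demand, by Sethi and Cheng (1997) for general Markovian demand, and by Beyer and Sethi (1997) for the average cost criterion. These are structural results and do not bound the loss of the Karlin–Fabens policy.

Tunc et al. (2011) study numerically the cost of using a stationary (s, S) policy under nonstationary demand. We know of no earlier sharp worst-case bound for the Markovian model.

The use of powers of two in Section 6 is borrowed from deterministic lot sizing, where it costs only a few percent (Roundy 1985). Our lower bound shows that under Markovian demand no set of order-up-to levels of comparable size has a guarantee below two. Xie, Ma, and Xin (2024) give an example in which rounding (s, S) parameters to a prescribed uniform grid causes a loss that does not vanish with the mesh. In our lower bounds the levels may be chosen freely after the instance is known.

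Two tools come from elsewhere. The number log R is a diameter in Hilbert's projective metric (Birkhoff 1957), and Lemma 3.1 is a form of the sharp comparison of that metric with total variation given by Cohen and Fausti (2023). The function with oscillation at most K used in Section 5 follows the idea of Zheng's (1991) proof for independent demands.

## 2. FORMULATION OF THE PROBLEM

We use the following notation:

- {i_k} is an irreducible Markov chain on I = {1, …, L}, started in its stationary distribution π.
- ξ_k ≥ 0 is the demand in period k. Given the chain, demands are independent and ξ_k has law φ_{i_k}.
- E_i is expectation under φ_i, and 0 < E_iξ < ∞.
- x_k is the surplus at the beginning of period k, with x_0 = 0.
- y_k ≥ x_k is the level after ordering, so that x_{k+1} = y_k − ξ_k.
- K ≥ 0 is the fixed ordering cost.
- f ≥ 0 is the surplus cost. It is convex and of at most linear growth, with f(0) = 0 and f(x) → ∞ as |x| → ∞.

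Discrete demand distributions are allowed. A bar denotes an average under π, so that ā = Σ_i π_i a_i.

A policy chooses y_k from the history, including i_k. Its cost is

$$\limsup_{N\to\infty}\frac1N\,E\sum_{k=0}^{N-1}\bigl[K\,1\{y_k>x_k\}+f(x_{k+1})\bigr]. \tag{2.1}$$

We may replace f(x_{k+1}) here by G_{i_k}(y_k), where G_i(y) = E_i f(y − ξ). A constant unit purchase cost is omitted, since it adds the same amount to every policy that keeps pace with demand.

We compare three quantities.

- J\* is the infimum of (2.1) over all policies.
- J^{KF} is the infimum over *Karlin–Fabens policies*. These order up to S whenever x_k < s, with s ≤ S independent of time and state.
- J^{(m)} is the infimum over *m-level policies*. For such a policy there is a fixed set M of at most m numbers such that y_k ∈ M whenever an order is placed. It is otherwise unrestricted.

A state-dependent (s, S) policy with at most m distinct values of S is an m-level policy. Lower bounds on J^{(m)} therefore apply to it, however many reorder points it uses. Also J\* ≤ J^{(m)} ≤ J^{KF}.

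**Definition 2.1.** An instance has *spread at most R* if, for all states i, j and all Borel sets A, B,

$$\phi_i(A)\phi_j(B)\le R\,\phi_i(B)\phi_j(A). \tag{2.2}$$

The case R = 1 is that of independent, identically distributed demands. We write

$$\rho(R)=\frac{1+\sqrt R}{2}.$$

## 3. PRELIMINARY INEQUALITIES

Throughout this section the spread is at most R. Call a finite vector (a_i) a *moment vector* if a_i = E_i a(ξ) for some function a ≥ 0. Integrating (2.2) shows that any two moment vectors satisfy

$$a_ib_j\le R\,b_ia_j,\qquad i,j\in I. \tag{3.1}$$

**Lemma 3.1.** *For moment vectors a and b, we have min(ā, b̄) ≤ ρ(R) Σ_i π_i min(a_i, b_i).*

**Proof.** We may assume that both means are positive. By scaling down the vector with the larger mean and normalizing, we may further assume ā = b̄ = 1. Let W = {i : a_i > b_i}, and put α = Σ_{i∉W} π_i a_i and β = Σ_{i∈W} π_i b_i. Then σ = α + β equals Σ_i π_i min(a_i, b_i).

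By (3.1), (1 − α)(1 − β) ≤ Rαβ. Hence 1 − σ ≤ (R − 1)σ²/4, that is, (1 − σ/2)² ≤ Rσ²/4. This gives σ ≥ 2/(1 + √R). □

Split the one-period cost as G_i = H_i + B_i, where

$$H_i(y)=E_if(\max(y-\xi,0)),\qquad B_i(y)=E_if(\min(y-\xi,0)).$$

Both functions are convex. The holding cost H_i is nondecreasing and vanishes for y ≤ 0. The backlog cost B_i is nonincreasing and tends to zero as y → ∞. Thus Ḡ has a minimizer y° ≥ 0.

**Lemma 3.2.** *Ḡ(y°) ≤ ρ(R)J\*.*

**Proof.** With primes denoting right derivatives, for every y,

$$G_i(y)=\int_{-\infty}^yH_i'(z)\,dz+\int_y^\infty(-B_i'(z))\,dz\ \ge\ \int\min(H_i',-B_i')\,dz.$$

For each z, (H_i′(z)) and (−B_i′(z)) are moment vectors. Lemma 3.1 therefore gives

$$\rho(R)J^*\ge\int\min(\bar H',-\bar B')\,dz.$$

The minimum is the first entry to the left of y° and the second entry to its right. So the integral equals Ḡ(y°). □

We shall also use an occupation measure. Given J > J\*, choose a policy of cost less than J, and put

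$$\mu(\{i\}\times A)=\frac1N\sum_{k<N}\Pr(i_k=i,\ y_k\in A),\qquad \kappa=\frac{1+E[\text{number of orders before }N]}{N}.$$

The first marginal of μ is π. We fix N so large that

$$K\kappa+\int G_i(y)\,d\mu<J. \tag{3.2}$$

A *run* is a maximal block of consecutive periods in {0, …, N − 1} in which only the first period may contain an order. Within a run, y_{k+1} = y_k − ξ_k. The expected number of runs is at most Nκ.

## 4. GENERAL MARKOVIAN DEMAND

**Theorem 4.1.** *Every instance with spread at most R satisfies*

$$J^{KF}\le\bigl[\rho(R)+18R^{3/7}\bigr]J^*. \tag{4.1}$$

*No coefficient smaller than ρ(R) is valid for all such instances. Hence the worst-case ratio is (1/2 + o(1))√R as R → ∞.*

**Proof.** The lower bound is part of Corollary 5.1 below. If K = 0, then (4.1) follows from Lemma 3.2 with s = S = y°. Suppose K > 0.

*Step 1: choice of the pair.* For θ > 0, define s < y° < S by

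$$\bar H(S)=\bar H(y^\circ)+\theta,\qquad \bar B(s)=\bar B(y^\circ)+\theta.$$

These numbers are unique, and Q = S − s is continuous and increasing in θ. Put ν_i = E_i min(ξ/Q, 1). Then Kν̄ is positive, continuous, and nonincreasing in θ. We can therefore fix θ so that Kν̄ = θ.

Under this (s, S) policy, y_k always lies in [s, S]. The average surplus cost is thus at most H̄(S) + B̄(s) = Ḡ(y°) + 2θ. Between successive orders the total demand exceeds Q, so the terms min(ξ_k/Q, 1) sum to at least one. The order frequency is therefore at most ν̄. By Lemma 3.2,

$$J^{KF}\le\rho(R)J^*+3\theta. \tag{4.2}$$

Fix J > J\* and put ε = J/θ. It remains to prove that ε > R^{−3/7}/6.

*Step 2: three probability measures.* The vectors

$$\frac{K\nu_i}{\theta},\qquad \frac{H_i(S)-H_i(y^\circ)}{\theta},\qquad \frac{B_i(s)-B_i(y^\circ)}{\theta}$$

are moment vectors with mean one. Weight the measure μ in (3.2) by each of them and take the marginal in y. This gives probability measures μ_K, μ_H, μ_B on the real line. By (3.1), any two of them satisfy

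$$\mu_X(A)\,\mu_Y(A')\le R\,\mu_Y(A)\,\mu_X(A') \tag{4.3}$$

for all Borel sets A and A′.

For T ≥ 1, let S_T = y° + T(S − y°) and s_T = y° − T(y° − s). If y > S_T, convexity gives G_i(y) ≥ T[H_i(S) − H_i(y°)]. The corresponding bound with B_i holds for y < s_T. From (3.2),

$$\mu_H((S_T,\infty))\le\varepsilon/T,\qquad \mu_B((-\infty,s_T))\le\varepsilon/T. \tag{4.4}$$

Within a run, the periods with y_k ∈ [s_T, S_T] are consecutive. Their demands, apart from the last, sum to at most TQ. So the terms min(ξ_k/Q, 1) over these periods sum to at most T + 1 ≤ 2T. Taking expectations gives

$$\mu_K([s_T,S_T])\le 2TK\kappa/\theta\le2T\varepsilon. \tag{4.5}$$

*Step 3: the inequalities force ε to be large.* Suppose that ε ≤ R^{−3/7}/6.

Take T₁ = 1/(4ε) ≥ 1. By (4.5), one of the half-lines outside [s_{T₁}, S_{T₁}] has μ_K-measure at least 1/4. Relations (4.3)–(4.5) keep their form when the line is reflected and H and B are exchanged. We may thus assume that this half-line is U = (S_{T₁}, ∞). By (4.4), μ_H(U) ≤ 4ε². Applying (4.3) with A′ = U gives

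$$\mu_H(A)\le16R\varepsilon^2\,\mu_K(A)\qquad\text{for every }A. \tag{4.6}$$

Next take T = 1/(128Rε³), which is at least one, and let V = (−∞, s_T). By (4.5) and (4.6),

$$\mu_H([s_T,S])\le32R\varepsilon^3T=1/4.$$

Also μ_H((S, ∞)) ≤ ε ≤ 1/4. Using (4.6) and (4.4) again, we obtain

$$\mu_H(V)\ge\frac12,\qquad \mu_K(V)\ge\frac1{32R\varepsilon^2},\qquad \mu_B(V)\le128R\varepsilon^4.$$

Now apply (4.3) twice with A′ = V:

$$\mu_B([s,S])\le R\,\mu_K([s,S])\,\frac{\mu_B(V)}{\mu_K(V)}\le8192R^3\varepsilon^7,$$

$$\mu_B((S,\infty))\le R\,\mu_H((S,\infty))\,\frac{\mu_B(V)}{\mu_H(V)}\le256R^2\varepsilon^5.$$

Finally, μ_B((−∞, s)) ≤ ε. The total mass of μ_B is therefore at most

$$\frac{8192}{6^7}+\frac{256}{6^5}+\frac16<1,$$

a contradiction. Hence θ < 6R^{3/7}J. Letting J decrease to J\* in (4.2) proves (4.1). □

**Remark 4.1.** Lemma 3.1 does not extend to three cost components. The cyclic shifts of (1, R^{1/3}, R^{2/3}) satisfy (3.1) pairwise, yet their coordinatewise minimum is only of order R^{−2/3} times their mean. The proof avoids this loss by using convexity at the two scales T₁ and T.

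A bounded number of additional levels does not change the order of the worst case.

**Theorem 4.2.** *For every m ≥ 1 and R ≥ 1 there is an instance with spread at most R and J\* > 0 for which*

$$J^{(m)}\ge\frac{3\sqrt R}{16(m+1)^2}\,J^*.$$

**Proof.** Let L = 2(m + 1), K = 0, and f(x) = |x|. Let the states be independent and uniform on I, and put β = 1/(√R + L − 1). In state i, the demand equals L + i with probability β√R, and equals each other value in {L + 1, …, 2L} with probability β. Likelihood ratios between states lie in [R^{−1/2}, R^{1/2}], so the spread is at most R.

Ordering up to L + i_k is always feasible, because it leaves a surplus of at most L − 1. Hence J\* ≤ β(L² − 1)/3. Also J\* > 0, since no φ_i is degenerate.

Under an m-level policy, y_k lies in M ∪ {x_k}. This set has at most L/2 elements and is independent of i_k. With probability at least 1/2, all its elements are at distance at least 1/2 from L + i_k. The expected cost in every period is therefore at least β√R/4, and the assertion follows. □

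## 5. AN EXACT BOUND FOR INTERMITTENT DEMAND

Suppose that the state affects only whether a demand occurs:

$$\phi_i=(1-\lambda_i)\delta_0+\lambda_iF,\qquad 0<\lambda_i<1. \tag{5.1}$$

Here δ₀ is the point mass at zero, and F is any law on (0, ∞) with finite mean. This is the discrete-time counterpart of Markov-modulated compound Poisson demand. Its spread is the largest ratio between two of the odds λ_i/(1 − λ_i).

Let D have law F, and let U = Σ_{n≥0} F^{\*n} be the renewal measure. A Karlin–Fabens policy has the same cost as it would under independent demands with occurrence probability λ̄. The next lemma, proved in the appendix, records this.

**Lemma 5.1.** *Under (5.1), the pair (s, S) has cost*

$$c(s,S)=\frac{K\bar\lambda+\int_{[0,S-s]}\bar G(S-z)\,U(dz)}{U([0,S-s])}. \tag{5.2}$$

**Theorem 5.1.** *Assume (5.1), and put*

$$\Delta=\frac{\sum_i\pi_i|\lambda_i-\bar\lambda|}{2\bar\lambda(1-\bar\lambda)}.$$

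*Then J\* ≥ (1 − Δ)J^{KF}. For every π and (λ_i), the constant 1 − Δ is the largest one valid for all transition matrices with stationary law π, all size laws, and all costs. This remains so for unit demands, linear surplus costs, and K > 0.*

**Proof.** Write γ = J^{KF}. By (5.2), the set {y : Ḡ(y) ≤ γ} is a nonempty compact interval [a, b]. Define

$$w(y)=(\gamma-\bar G(y))^+,\qquad \psi(y)=\frac1{\bar\lambda}\int w(y-z)\,U(dz).$$

We claim that 0 ≤ ψ ≤ K. For y < a we have ψ(y) = 0. For a ≤ y ≤ b, the inequality ψ(y) ≤ K is a rearrangement of c(a, y) ≥ γ. For y > b, consider the walk that starts at y and subtracts independent copies of D. Since w vanishes above b, ψ(y) is the expected value of ψ at the first position of the walk in (−∞, b]. This proves the claim.

The renewal equation gives ψ(y) − Eψ(y − D) = w(y)/λ̄. Put

$$\alpha_i=\frac{\lambda_i}{\bar\lambda},\qquad \beta_i=\frac{1-\lambda_i}{1-\bar\lambda}.$$

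Under any policy, the conditional expectation of ψ(y_k) − ψ(x_{k+1}) just before the demand of period k is α_{i_k}w(y_k). These differences telescope over a run to at most K. Hence, for any J > J\* and the associated μ and κ,

$$\int\alpha_iw(y)\,d\mu\le K\kappa.$$

Moreover,

$$G_i(y)=\alpha_i\bar\lambda\,Ef(y-D)+\beta_i(1-\bar\lambda)f(y)\ge\min(\alpha_i,\beta_i)\,\bar G(y).$$

Since w + Ḡ ≥ γ, inequality (3.2) yields

$$J>\gamma\sum_i\pi_i\min(\alpha_i,\beta_i)=\gamma\Bigl(1-\tfrac12\sum_i\pi_i|\alpha_i-\beta_i|\Bigr)=\gamma(1-\Delta).$$

This proves the bound.

For sharpness, take D = 1 and f(x) = x⁺/(1 − λ̄) + x⁻/λ̄. Then G_i(0) = α_i and G_i(1) = β_i. The convex function Ḡ equals one on [0, 1], so J^{KF} ≥ 1 by (5.2).

In each period, let the state be redrawn from π with probability η and otherwise stay unchanged. Use the base-stock level 1 in states with β_i < α_i, and the level 0 in the others. The actual level differs from its target only between a change of state and the next positive demand. The long-run fraction of such periods is at most η/min_i λ_i. Therefore

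$$J^*\le1-\Delta+K+O(\eta).$$

Let K and η tend to zero. □

**Corollary 5.1.** *Over all instances of the form (5.1) with spread at most R, the supremum of J^{KF}/J\* is exactly ρ(R). Two demand states suffice to approach it.*

**Proof.** The vectors α and β are moment vectors with mean one, so Lemma 3.1 gives 1 − Δ ≥ 1/ρ(R). Equality holds for π = (1/2, 1/2), λ₁ = 1/(1 + √R), and λ₂ = 1 − λ₁. These data have spread R. □

**Remark 5.1.** Suppose that a demand occurs with probability 0.04 half of the time and 0.06 otherwise. Then Δ = 2/19. State dependence saves at most 10.6 percent of the cost of the best single pair, whatever the size law, the costs, and the predictability of the chain.

## 6. THE NUMBER OF ORDER-UP-TO LEVELS

In this section (5.1) holds with D = 1, order quantities are integers, and f(x) = hx⁺ + px⁻ with h, p > 0. Let m(r, R) be the least m such that J^{(m)} ≤ rJ\* for every such instance with spread at most R.

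**Theorem 6.1.** *For these unit-demand, linear-cost instances, with r fixed and R → ∞,*

$$m(r,R)=\begin{cases}\Theta(\sqrt R),&1<r<2,\\[2pt] \Theta(\log R),&r\ge2.\end{cases}$$

*The upper bounds take the explicit form*

$$m(2,R)\le\tfrac12\log_2R+5,\qquad m(1+5\varepsilon,R)\le3+3\varepsilon^{-3/2}\sqrt R\quad(0<\varepsilon\le1). \tag{6.1}$$

*The lower bounds hold even for cyclic chains with only two values of λ_i.*

### 6.1. Lower Bounds from Cyclic Demand

The construction places busy phases of different lengths between long quiet phases. A busy phase can be served by a single order only if that order has nearly the right size. Too small an order must be followed by another, and too large an order leaves stock to be carried through a quiet phase.

Since m(r, R) is nondecreasing in R, we may take R to be an integer.

**Proposition 6.1.** *Let C ≥ 2 and 1/η be positive integers, and put w = C/η. Let q₁ < ⋯ < q_ℓ be integers with q₁ > w + 1 and q_ℓ + 3 ≤ √R. Suppose that the intervals*

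$$A_j=\Bigl[\frac{q_j-w-1}{C-1},\ q_j+w+3\Bigr]$$

*are disjoint. Then there is a sequence of cyclic instances of spread R along which, for every m ≤ ℓ,*

$$\liminf\frac{J^{(m)}}{J^*}\ge\frac{C(1-m/\ell)}{1+10\eta}. \tag{6.2}$$

**Proof.** The instances are indexed by an integer n → ∞. In a *busy* period the demand probability is 1/2, and in a *quiet* period it is 1/(R + 1). The spread is R.

The cycle consists of ℓ episodes. Episode j has three phases:

1. n(R + 1) quiet periods, with mean total demand n;
2. 2nq_j busy periods, with mean total demand nq_j;
3. n(R + 1) quiet periods, with mean total demand n.

The demand state is the position in the cycle, so L is the length of the cycle. Set

$$K=1,\qquad h=\frac{\eta}{n^2(R+1)},\qquad p=C(R+1).$$

Call a phase *typical* if its demand differs from its mean by less than n/3. By Hoeffding's inequality, the probability that a phase is atypical is exponentially small in n.

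*An inexpensive policy.* In the first busy period of episode j, order up to n(q_j + 3) if the surplus is below that level. In all other periods, order up to 1 if the surplus is below 1. This is a state-dependent (s, S) policy.

Consider a full cycle beginning with the busy phase of episode ℓ. Its initial level is n(q_ℓ + 3), since this is the largest target. Suppose that all its phases are typical. The demand from the start of busy phase j to the start of the next busy phase then differs from n(q_j + 2) by less than n. It leaves a surplus strictly between 0 and 2n. Thus there is one order per episode and no backlog.

In a quiet phase the level is at most 4n, which costs at most 4η. Busy phase j has holding cost at most 2hn²q_j(q_j + 3) ≤ 2η. The cost of an atypical cycle is bounded by a polynomial in n. Hence

$$LJ^*\le\ell(1+10\eta)+o(1). \tag{6.3}$$

*An arbitrary m-level policy.* Consider an occurrence of episode j in which all three phases are typical. Let Γ be the sum of 1{y_k > x_k} + G_{i_k}(y_k) over its periods. We show that Γ < C is possible only if M meets nA_j.

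Suppose Γ < C. Then at most C − 1 orders are placed. Since G_i(y) ≥ C for y ≤ 0, we have y_k ≥ 1 throughout the episode. Since G_i(y) ≥ h(y − 1), each quiet phase contains a period with y_k ≤ wn. Choose such periods k₁ in the first quiet phase and k₂ in the second.

The demand Z in periods k₁, …, k₂ − 1 lies in [n(q_j − 1), n(q_j + 3)]. The total quantity ordered in periods k₁ + 1, …, k₂ is

$$y_{k_2}-y_{k_1}+Z\ge n(q_j-w-1)>0.$$

Each of these orders starts from a nonnegative surplus. One of them therefore reaches a level S ≥ n(q_j − w − 1)/(C − 1). On the other hand, S ≤ y_{k₂} + Z ≤ n(q_j + w + 3). So S ∈ M ∩ nA_j, as claimed.

The set M meets at most m of the intervals nA_j. Consequently

$$LJ^{(m)}\ge C(\ell-m)(1-o(1)),$$

and (6.2) follows from (6.3). □

**Proof of the lower bounds in Theorem 6.1.** First let r < 2. Take C = 2, and choose η with r(1 + 10η) < 2. Put q_j = j(2w + 5) and ℓ = ⌊(√R − 3)/(2w + 5)⌋. The intervals A_j have length 2w + 4 and are disjoint. By (6.2),

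$$m(r,R)\ge\Bigl(1-\frac{r(1+10\eta)}2\Bigr)\ell=\Omega(\sqrt R).$$

Now let r ≥ 2. Take η = 1, C = ⌈22r⌉, q_j = (5C)^j, and ℓ = ⌊log_{5C}(√R − 3)⌋. Then A_j ⊂ [q_j/(2C), 2q_j], so the intervals are again disjoint. Inequality (6.2) gives m(r, R) ≥ ℓ/2 = Ω(log R). □

### 6.2. Matching Upper Bounds

Let λ₋ and λ₊ be the smallest and largest λ_i, and put

$$a=\sqrt{K\lambda_-/h},\qquad b=\sqrt{K\lambda_+/h}\le a\sqrt R.$$

We use three transformations of a policy. In each, the new policy tracks the surplus x\*_k and the level y\*_k that the old policy would have had.

**Postponement.** Set y_k = x_k if x_k ≥ 1, and y_k = y\*_k otherwise. By induction x_k ≤ x\*_k, so this is feasible. Whenever the levels differ, 1 ≤ y_k < y\*_k, so surplus costs do not increase. Initially, and after each order of the new policy, the two systems agree until the old policy next orders. Thus the number of orders does not increase. We may therefore assume that the given policy orders only when its surplus is nonpositive.

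**Rounding down.** Suppose such a policy orders up to S, and let d be an integer with 1 ≤ d < S. Replace this order as follows:

- order up to d at once;
- while y\*_k > d, order up to d whenever the surplus reaches zero;
- when y\*_k first equals d, order up to d, after which the two systems agree.

Until they agree, 1 ≤ y_k ≤ y\*_k, so surplus costs do not increase. The number of additional orders is

$$\lceil S/d\rceil-1\le(S-1)/d. \tag{6.4}$$

By *capping at d* we mean applying this replacement to every order with S > d.

**Lemma 6.1.** *Over the first N periods, the expected additional cost of capping at d is at most K plus 2b²/d² times the expected holding cost of the old policy.*

**Proof.** Let W = Σ_{k<N} ξ_k(y\*_k − 1)⁺. A complete descent of the old policy from S > d to zero contributes S(S − 1)/2 ≥ d(S − 1)/2 to W. By (6.4), it causes at most (S − 1)/d additional orders.

At most one descent is incomplete. If t of its demands have occurred at levels above d, it contributes at least td to W and has caused at most 1 + t/d additional orders. The total number of additional orders is therefore at most 1 + 2W/d².

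Finally, x\*_{k+1} ≥ y\*_k − 1, so EW is at most λ₊/h times the expected holding cost. □

**Rounding up.** Let M contain zero and a number at least as large as every order-up-to level of the old policy. Order only when x_k < y\*_k, and then order up to the least element of M that is at least y\*_k.

We always have y_k ≥ y\*_k. Hence backlog costs do not increase, and the new policy orders only when the old one does. To bound the additional holding cost, we shall use the following fact. Between one order and the next, the expected time spent at any given level is at most 1/λ₋.

**Proof of (6.1).** If K = 0, capping at 1 and rounding up to {0, 1} cost nothing, so two levels suffice. Assume K > 0.

*The factor two.* Let d₀ be the largest power of two not exceeding max(1, a). Let d₁ be the smallest power of two that is at least max(1, √2·b). Take

$$M=\{0,d_0,2d_0,4d_0,\dots,d_1\}.$$

Since d₁/d₀ < 4√(2R), this set has at most ½ log₂R + 5 elements.

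Start from any policy and apply postponement. Cap at d₁, and round each order with d₀ ≤ S ≤ d₁ down to the nearest element of M. Then apply rounding up. We account for the additional cost according to the original order-up-to level S.

- For S > d₁, Lemma 6.1 bounds the total additional cost by K plus the original holding cost.
- For d₀ ≤ S ≤ d₁, (6.4) allows at most one additional order, at cost K.
- For 1 ≤ S < d₀, we have d₀ ≥ 2 and hence d₀ ≤ a. If the order is placed, it is rounded up to d₀. The expected holding cost until the next order is at most hd₀²/λ₋ ≤ K.
- For S ≤ 0, the order is skipped or rounded up to zero, which adds no holding cost.

The additional cost is thus at most the original holding cost, plus the original ordering cost, plus a constant. The long-run average cost at most doubles.

*The factor 1 + 5ε.* After postponement, cap at d = ⌈b√(2/ε)⌉. By Lemma 6.1, this multiplies the average cost by at most 1 + ε. Put q = max(1, ⌊εa⌋), and round up to

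$$M=\{0,q,2q,\dots,\lceil d/q\rceil q\}.$$

Since q ≥ max(1, εa/2), this set has at most 3 + 3ε^{−3/2}√R elements.

Let y\*_k now denote the level of the capped policy. Whenever y_k ≥ 1, we have y_k − y\*_k ≤ q − 1. If q = 1, there is no additional holding cost. Otherwise q ≤ εa, and the additional holding cost in any period is at most hq.

In a period with y\*_k − 1 ≥ q/ε, this is at most ε times the holding cost of the capped policy. In every other period with additional cost, 1 ≤ y_k ≤ 2q/ε. The expected additional cost of those periods is at most

$$\frac{2q}{\varepsilon}\cdot\frac{hq}{\lambda_-}\le2\varepsilon K$$

per order. Rounding up therefore multiplies the cost by at most 1 + 2ε, and (1 + ε)(1 + 2ε) ≤ 1 + 5ε. This completes the proof of Theorem 6.1. □

**Corollary 6.1.** *Suppose m ≥ ½ log₂R + 5 and m = o(√R). Then the supremum of J^{(m)}/J\* over unit-demand, linear-cost instances with spread at most R tends to 2 as R → ∞.*

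**Proof.** The supremum is at most 2 by (6.1). For each r < 2, Theorem 6.1 gives m < m(r, R) when R is large. □

**Remark 6.1.** The barrier is due to the fixed cost, since two levels suffice for optimality when K = 0. The lower bounds apply in particular to state-dependent (s, S) policies. The policies constructed for the upper bounds remember the surplus of another policy, and we do not claim that they are of (s, S) type in the original demand states.

## 7. CONCLUDING REMARKS

With state-independent costs, the worst-case advantage of state-dependent ordering over the Karlin–Fabens policy is asymptotic to √R/2. For intermittent demand it is exactly (1 + √R)/2. For unit demands and linear surplus costs, logarithmically many order-up-to levels bring the ratio down to two, and no fixed further improvement is possible until their number is of order √R.

Three questions remain open. We do not know the true size of the second term in (4.1). For general demand, Theorems 4.1 and 4.2 determine the order in R for each fixed m, but not the dependence on m. It is also open whether O(log R) levels give the factor two within the class of state-dependent (s, S) policies.

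## APPENDIX: PROOF OF LEMMA 5.1

Put Q = S − s. Let 𝒯 be the transition kernel on [s, S] that sends y to y − D if y − D ≥ s, and to S otherwise. This chain regenerates at S. It has the invariant law

$$\sigma(A)=\frac{U(\{z\in[0,Q]:S-z\in A\})}{U([0,Q])},$$

and under σ a step triggers an order with probability 1/U([0, Q]).

Under the policy, (i_k, y_k) is a Markov chain. Given i_k = i, the level moves according to (1 − λ_i)Id + λ_i𝒯, independently of i_{k+1}. Each of these kernels preserves σ, so π ⊗ σ is invariant.

Charge each order to the period whose demand triggers it. The expected one-period cost is then the bounded function

$$G_i(y)+K\lambda_i\Pr(D>y-s).$$

Its mean under π ⊗ σ is (5.2).

It remains to check that this mean is the long-run average from our initial condition. The demand states in the periods just after successive positive demands form a Markov chain. Its transition matrix is strictly positive, because the original chain is irreducible and 0 < λ_i < 1. This embedded chain is independent of the sizes of the positive demands.

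Those sizes alone determine which positive demands trigger orders, and infinitely many do. Hence (i_k, y_k) reaches (1, S) almost surely from every initial condition. Since an invariant probability exists, (1, S) is a positive recurrent atom. The regenerative ergodic theorem and bounded convergence now give (5.2). □
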